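# A Short Proof of the Performance Guarantees for Reduced-Rank L1-Norm Principal-Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reduced-rank L1-norm Principal-Component Analysis (RR L1-PCA) extracts $K$ components from the rank-$d$ truncated SVD of a real rank-$r$ data matrix, where $K\le d\le r$. Kamrani *et al.* [1] bounded the resulting loss by means of four lower bounds on the approximation ratio and three upper bounds on the performance gap. We give a short, self-contained proof of all seven, with the same constants. The proof evaluates one convexity inequality at three test matrices and needs neither the binary reformulation of L1-PCA nor the nuclear norm. As in [1], the reduced-rank solution is taken inside the retained $d$-dimensional subspace. We prove that such a solution always exists, and we show on a $4\times6$ matrix that this convention cannot be dropped.**

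***Index Terms*—Convexity, L1-norm, low-rank approximation, matrix analysis, PCA.**

## I. Introduction

Principal-Component Analysis (PCA) summarizes data by the orthonormal directions that carry the most energy [2]. Since energy is quadratic in the data, a few outliers can dictate these directions. L1-PCA limits their influence by maximizing the sum of the absolute projections instead. Iterative [3], [4] and semidefinite [5] methods solve this problem approximately. Authors in [6] solved it exactly by recasting it as nuclear-norm maximization over binary matrices, and a bit-flipping solver for that formulation followed in [7].

The cost of the polynomial-time exact algorithm of [6] has the data rank in its exponent. For this reason, [8] and [1] proposed to truncate the singular-value decomposition (SVD) of the data first and apply L1-PCA afterwards. The main guarantee for this method is [1, Theorem 3], which bounds the loss in terms of the SVD alone.

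The only proof of this guarantee known to us is the one in [1]. It passes to the binary formulation of [6] and compares the binary optima of nested truncations through nuclear-norm inequalities. It also relies on a product inequality for singular values and on a bit-flipping argument by contradiction. This takes Lemmas 2–7 and displays (48)–(80) of that paper.

In this work, we stay with the original L1 metric. The metric is convex, so the reduced-rank solution scores at least as high, on the truncated data, as any matrix of spectral norm at most one. The columns of this competitor need not be orthonormal. Three choices of competitor, together with an elementary upper bound on the metric, give the whole theorem. The same upper bound and its lower counterpart also give the companion result [1, Theorem 2].

The reduced problem can have several solutions. Authors in [1] compute one that lies in the retained subspace, and their proof uses this property. We state it as an explicit hypothesis and show that it can always be met. We also show that, without it, the theorem is false.

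Section II fixes notation. Section III describes RR L1-PCA and states the convexity inequality. Section IV states the bounds, Section V presents the counterexample, and Section VI concludes. The lemmas and theorems are proved in the Appendix, using only the SVD and elementary inequalities.

## II. L1-PCA Theory

For a real matrix $\mathbf A$, we write $\|\mathbf A\|_1$ for the sum of the absolute values of its entries and $\|\mathbf A\|_F$ for its Frobenius norm. Its singular values $\sigma_1(\mathbf A)\ge\sigma_2(\mathbf A)\ge\cdots$ are extended by zeros. We set

$$\lambda_{i\to j}(\mathbf A):=\Big(\sum_{k=i}^{j}\sigma_k^2(\mathbf A)\Big)^{1/2},$$

which is zero if $i>j$. The set of $D\times K$ matrices with orthonormal columns is $\mathbb S_{D,K}$.

Throughout, $\mathbf X\in\mathbb R^{D\times N}$ has rank $r$ and SVD $\mathbf X=\sum_{i=1}^r\sigma_i\mathbf u_i\mathbf v_i^\top$, and $1\le K\le d\le r$. When $\sigma_i$ or $\lambda_{i\to j}$ has no argument, it refers to $\mathbf X$. The $K$ L1-norm principal components (L1-PCs) of $\mathbf X$ are the columns of a solution $\mathbf Q^*$ to

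$$\underset{\mathbf Q\in\mathbb S_{D,K}}{\text{maximize}}\ \|\mathbf X^\top\mathbf Q\|_1. \tag{1}$$

The following Lemma 1 is Ky Fan's principle [9] combined with the comparison between the L1 and Frobenius norms. The same estimates appear in [1, (37) and (42)]. We include a direct proof.

*Lemma 1:* For every $\mathbf A\in\mathbb R^{D\times N}$ and $\mathbf Q\in\mathbb S_{D,K}$,

$$\lambda_{D-K+1\to D}(\mathbf A)\le\|\mathbf A^\top\mathbf Q\|_1\le\sqrt{NK}\,\lambda_{1\to K}(\mathbf A). \tag{2}$$

## III. Reduced-Rank L1-PCA

### A. The Method

Let $\mathbf U_d:=[\mathbf u_1,\ldots,\mathbf u_d]$ and $\mathbf X_d:=\mathbf U_d\mathbf U_d^\top\mathbf X$. RR L1-PCA replaces (1) by

$$\underset{\mathbf Q\in\mathbb S_{D,K}}{\text{maximize}}\ \|\mathbf X_d^\top\mathbf Q\|_1. \tag{3}$$

In [1, Section III-A], the solution is formed as $\mathbf Q_d^*=\mathbf U_d\bar{\mathbf Q}_d^*$, where $\bar{\mathbf Q}_d^*$ holds the L1-PCs of $\mathbf U_d^\top\mathbf X$. Hence

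$$\operatorname{span}(\mathbf Q_d^*)\subseteq\operatorname{span}(\mathbf U_d), \tag{4}$$

which is the property used in [1, (48)–(50)]. The following Lemma 2 is the key to our proof.

*Lemma 2:* Problem (3) has a solution $\mathbf Q_d^*$ that satisfies (4). For every such solution and every $\mathbf C\in\mathbb R^{D\times K}$ with $\sigma_1(\mathbf C)\le1$,

$$\|\mathbf X_d^\top\mathbf C\|_1\le\|\mathbf X^\top\mathbf Q_d^*\|_1. \tag{5}$$

Behind Lemma 2 is the classical fact that a tall matrix of spectral norm at most one is a convex combination of matrices with orthonormal columns. We reprove what we need of it. A related argument for quadratic objectives appears in [10, Proposition A.1].

### B. Performance Evaluation

We adopt the three criteria of [1], namely the metric error, the approximation ratio, and the performance gap:

$$\begin{aligned}
\gamma_d(\mathbf Q;\mathbf X)&:=\|\mathbf X^\top\mathbf Q\|_1-\|\mathbf X_d^\top\mathbf Q\|_1,\\
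\rho_d(\mathbf X)&:=\|\mathbf X^\top\mathbf Q_d^*\|_1\big/\|\mathbf X^\top\mathbf Q^*\|_1,\\
\xi_d(\mathbf X)&:=\|\mathbf X^\top\mathbf Q^*\|_1-\|\mathbf X^\top\mathbf Q_d^*\|_1.
\end{aligned}$$

## IV. Bounds on Metric and Solution Approximation

### A. Metric Approximation

*Theorem 1 ([1, Theorem 2]):* Let $1\le K\le d\le r$ and $h:=\min\{r,D-K\}$. For every $\mathbf Q\in\mathbb S_{D,K}$,

$$\begin{aligned}
\gamma_d(\mathbf Q;\mathbf X)&\ge\lambda_{h+1\to r}-\sqrt{NK}\,\lambda_{1\to K},\\
\gamma_d(\mathbf Q;\mathbf X)&\le\min\Big\{\sqrt{NK}\,\lambda_{\min(d+1,r)\to\min(K+d,r)},\ \sqrt{NK}\,\lambda_{1\to K}-\lambda_{h+1\to d}\Big\}.
\end{aligned} \tag{6}$$

### B. Solution Approximation

The following Theorem 2 is the main result.

*Theorem 2 ([1, Theorem 3]):* Let $1\le K\le d\le r$ and $m:=\min\{r-d,K\}$. Let $\mathbf Q_d^*$ be any solution to (3) that satisfies (4). Then

$$1\ge\rho_d(\mathbf X)\ge\max\left\{\frac{\sigma_1\|\mathbf v_1\|_1}{\sqrt N\lambda_{1\to K}},\ \frac{1}{1+\frac{\sqrt{mN}\,\sigma_{d+1}}{\lambda_{1\to d}}},\ \frac{1}{1+\frac{\sqrt{mN}\,\sigma_{d+1}}{\sigma_1\|\mathbf v_1\|_1}},\ \frac{\lambda_{1\to d}}{\sqrt N\lambda_{1\to K}}\right\} \tag{7}$$

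and

$$\begin{aligned}
0\le\xi_d(\mathbf X)\le\min\Big\{&\sqrt{mNK}\,\sigma_{d+1},\ \ \sqrt{NK}\,\lambda_{1\to K}-\sqrt K\,\sigma_1\|\mathbf v_1\|_1,\\
&\sqrt{NK}\,\lambda_{1\to K}-\sqrt K\,\lambda_{1\to d}\Big\}.
\end{aligned} \tag{8}$$

Moreover, (7) and (8) remain true when $\sqrt m\,\sigma_{d+1}$ is replaced by $\lambda_{d+1\to d+K}$, which is no larger.

The proof tests (5) at $\mathbf C=\mathbf Q^*$ and at two matrices with $K$ equal columns. Several of its ingredients have precedents:

- The tail quantity $\lambda_{d+1\to d+K}$ is used in [1, (36)] for the metric error.
- Repeating one column $K$ times is used, for binary matrices, in [1, (76)].
- The Frobenius-norm lower bound for one component is proved in [7, Proposition 5] by bit flipping. We obtain it from the standard averaging argument for balancing vectors [11, Section 2.4].

Lemma 2 lets us combine these ingredients without leaving the L1 metric.

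## V. Numerical Example

We show that (8) can fail for a solution to (3) that violates (4). This section plays no part in the proofs of the theorems. Let $K=d=3$, $\eta=1/20$, $\tau=1/100$, and

$$\mathbf X=\begin{bmatrix}8&-8&1&1&1&1\\12&12&0&0&0&0\\0&0&\eta&\eta&-\eta&-\eta\\-\tau&\tau&4\tau&4\tau&4\tau&4\tau\end{bmatrix}.$$

The rows are orthogonal, with norms $\sqrt{132}$, $\sqrt{288}$, $2\eta$, and $\sqrt{66}\,\tau<2\eta$. Thus $\mathbf X_3$ is $\mathbf X$ with its last row set to zero, and the first upper bound in (8) equals $\sqrt{18\cdot66}\,\tau<34.5\,\tau$.

*a) The reduced problem:* Let $a_k,b_k,c_k$ be the first three entries of the $k$-th column of $\mathbf Q\in\mathbb S_{4,3}$. Since $|x+y|+|x-y|=2\max\{|x|,|y|\}$,

$$\tfrac14\|\mathbf X_3^\top\mathbf Q\|_1=\sum_{k=1}^3\Big(\max\{4|a_k|,6|b_k|\}+\max\{|a_k|,\eta|c_k|\}\Big). \tag{9}$$

Suppose that the first maximum selects $6|b_k|$ in $j$ columns and the second selects $\eta|c_k|$ in $i$ columns. The squared coefficients of $|a_1|,|a_2|,|a_3|$ then sum to at most $25(3-j)+j-i$. Each row of $\mathbf Q$ has Euclidean norm at most one, so the Cauchy–Schwarz inequality bounds (9) by

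$$\sqrt{75-24j-i}+6\sqrt j+\eta\sqrt i.$$

For $j\in\{0,1,3\}$, this is below $13.3$. For $j=2$, it is at most $\sqrt{27}+6\sqrt2>13.6$, because $\sqrt{27}-\sqrt{27-i}\ge i/11\ge\eta\sqrt i$. The value $\sqrt{27}+6\sqrt2$ is attained by both

$$\mathbf Q_\pm=\begin{bmatrix}(5,\ 1,\ -1)/\sqrt{27}\\(0,\ 1,\ 1)/\sqrt2\\(0,\ 0,\ 0)\\\pm\mathbf z^\top\end{bmatrix},\qquad\mathbf z^\top=(-2,\ 5,\ -5)/\sqrt{54}.$$

Their three nonzero rows are orthonormal, so $\mathbf Q_\pm\in\mathbb S_{4,3}$. Hence both matrices solve (3).

*b) The gap:* The sign matrix $\mathbf B$ of $\mathbf X_3^\top\mathbf Q_+=\mathbf X_3^\top\mathbf Q_-$ has rows $(1,1,1)$, $(-1,1,1)$, and four copies of $(1,1,-1)$. All entries of $\mathbf X_3^\top\mathbf Q_\pm$ exceed $0.19$ in magnitude. Replacing $\mathbf X_3$ by $\mathbf X$ moves each of them by at most $0.04$, so no sign changes. Since $\mathbf B\mathbf z=(-2,2,8,8,8,8)^\top/\sqrt{54}$,

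$$\|\mathbf X^\top\mathbf Q_\pm\|_1=\|\mathbf X_3^\top\mathbf Q_\pm\|_1\pm132\,\tau/\sqrt{54}.$$

Therefore,

$$\|\mathbf X^\top\mathbf Q^*\|_1-\|\mathbf X^\top\mathbf Q_-\|_1\ge\|\mathbf X^\top\mathbf Q_+\|_1-\|\mathbf X^\top\mathbf Q_-\|_1=264\,\tau/\sqrt{54}>35.9\,\tau,$$

and (8) fails for $\mathbf Q_-$.

Here $\mathbf X_3\mathbf B$ has rank $2<K$. The polar factor of such a matrix is not unique (see, e.g., [12, Remark 2.1]), and $\mathbf Q_-$ is a choice that leaves $\operatorname{span}(\mathbf U_3)$. The span identity in [1, (48)] presumes full column rank. Lemma 2 needs no such assumption.

## VI. Conclusion

We reproved the guarantees of [1] for RR L1-PCA, for all $K\le d\le r$ and with the same constants. The seven solution bounds follow from one convexity inequality and one spectral estimate. They hold for every reduced-rank solution in the retained subspace, and such a solution always exists. For solutions outside that subspace, the gap bound can fail.

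## Appendix

### A. Proof of Lemma 1

Let $\mathbf w_1,\ldots,\mathbf w_D$ be orthonormal eigenvectors of $\mathbf A\mathbf A^\top$, in order of decreasing eigenvalue. Then

$$\|\mathbf A^\top\mathbf Q\|_F^2=\sum_{i=1}^D\sigma_i^2(\mathbf A)\,\|\mathbf Q^\top\mathbf w_i\|_2^2.$$

The weights $\|\mathbf Q^\top\mathbf w_i\|_2^2$ lie in $[0,1]$ and add up to $K$. The sum therefore lies between $\lambda^2_{D-K+1\to D}(\mathbf A)$ and $\lambda^2_{1\to K}(\mathbf A)$. Finally, every $N\times K$ matrix $\mathbf M$ satisfies $\|\mathbf M\|_F\le\|\mathbf M\|_1\le\sqrt{NK}\|\mathbf M\|_F$. ∎

### B. Proof of Lemma 2

Since $K\le d$ and $\sigma_1(\mathbf C)\le1$, there is an SVD $\mathbf U_d^\top\mathbf C=\mathbf Y\operatorname{diag}(\mathbf c)\mathbf Z^\top$ with $\mathbf Y\in\mathbb S_{d,K}$, $\mathbf Z\in\mathbb S_{K,K}$, and $\mathbf c\in[0,1]^K$. Put $\mathbf Q(\mathbf s):=\mathbf U_d\mathbf Y\operatorname{diag}(\mathbf s)\mathbf Z^\top$. The convex function $\mathbf s\mapsto\|\mathbf X_d^\top\mathbf Q(\mathbf s)\|_1$ attains its maximum over $[-1,1]^K$ at a vertex $\mathbf s$. There, $\mathbf Q(\mathbf s)$ belongs to $\mathbb S_{D,K}$, lies in $\operatorname{span}(\mathbf U_d)$, and satisfies

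$$\|\mathbf X_d^\top\mathbf C\|_1=\|\mathbf X_d^\top\mathbf Q(\mathbf c)\|_1\le\|\mathbf X_d^\top\mathbf Q(\mathbf s)\|_1. \tag{10}$$

Taking $\mathbf C$ to be any solution to (3) proves the first claim. For the second, the right side of (10) is at most $\|\mathbf X_d^\top\mathbf Q_d^*\|_1$, and (4) gives $\mathbf X_d^\top\mathbf Q_d^*=\mathbf X^\top\mathbf Q_d^*$. ∎

### C. Proof of Theorem 1

The singular values of $\mathbf X-\mathbf X_d$ are $\sigma_{d+1},\sigma_{d+2},\ldots$, so the triangle inequality and Lemma 1 give

$$\gamma_d(\mathbf Q;\mathbf X)\le\|(\mathbf X-\mathbf X_d)^\top\mathbf Q\|_1\le\sqrt{NK}\,\lambda_{d+1\to d+K}. \tag{11}$$

The right side is the first upper bound in (6) if $d<r$, and it is zero if $d=r$. Lemma 1 also places $\|\mathbf X^\top\mathbf Q\|_1$ in $[\lambda_{h+1\to r},\sqrt{NK}\lambda_{1\to K}]$ and $\|\mathbf X_d^\top\mathbf Q\|_1$ in $[\lambda_{h+1\to d},\sqrt{NK}\lambda_{1\to K}]$. Subtracting gives the other two bounds. ∎

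### D. Proof of Theorem 2

Write $f:=\|\mathbf X^\top\mathbf Q^*\|_1$ and $g:=\|\mathbf X^\top\mathbf Q_d^*\|_1$. The optimality of $\mathbf Q^*$ and Lemma 1 give $g\le f\le t:=\sqrt{NK}\,\lambda_{1\to K}$. We now test (5) three times.

1) Take $\mathbf C=\mathbf Q^*$. By (11) and (5), $f\le g+e$, where $e:=\sqrt{NK}\,\lambda_{d+1\to d+K}$.

2) Take $\mathbf C=\mathbf q\mathbf 1_K^\top/\sqrt K$, where $\mathbf q$ is a unit vector and $\mathbf 1_K$ is the all-ones vector. Then (5) reads $g\ge\sqrt K\,\|\mathbf X_d^\top\mathbf q\|_1$. For $\mathbf q=\mathbf u_1$, this is $g\ge\sqrt K\,\sigma_1\|\mathbf v_1\|_1$.

3) The average of $\|\mathbf X_d\mathbf b\|_2^2$ over $\mathbf b\in\{\pm1\}^N$ is $\|\mathbf X_d\|_F^2=\lambda_{1\to d}^2$, because the cross terms cancel. Choose $\mathbf b$ with $\|\mathbf X_d\mathbf b\|_2\ge\lambda_{1\to d}$, and repeat the previous test with $\mathbf q=\mathbf X_d\mathbf b/\|\mathbf X_d\mathbf b\|_2$. Since $\|\mathbf X_d^\top\mathbf q\|_1\ge\mathbf b^\top\mathbf X_d^\top\mathbf q=\|\mathbf X_d\mathbf b\|_2$, we get $g\ge\sqrt K\,\lambda_{1\to d}$.

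Thus, for both $\ell=\sqrt K\,\sigma_1\|\mathbf v_1\|_1$ and $\ell=\sqrt K\,\lambda_{1\to d}$,

$$0<\ell\le g\le f\le\min\{t,\ g+e\}.$$

Consequently,

$$1\ge\frac gf\ge\max\Big\{\frac\ell t,\ \frac1{1+e/\ell}\Big\},\qquad 0\le f-g\le\min\{e,\ t-\ell\}.$$

These are (7) and (8) with $\lambda_{d+1\to d+K}$ in place of $\sqrt m\,\sigma_{d+1}$. At most $m$ of $\sigma_{d+1},\ldots,\sigma_{d+K}$ are nonzero, so $\lambda_{d+1\to d+K}\le\sqrt m\,\sigma_{d+1}$, and (7) and (8) follow as stated. ∎
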